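# Reductions with Linear Predicates Prove Exactly the Noncommutative Identities Between Summation Nests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-based verification of hyperproperties searches for a reduction and a witness strategy within a predicate abstraction supplied by the user. We ask when suitable linear predicates exist at all. We answer this for *summation nests*: perfectly nested loops that add to one accumulator, with bounds and increment affine in the inputs. For Presburger preconditions and linear equations between the outputs, linear predicates exist exactly when the equations remain true after the input parameters are made noncommuting. Predicates recognized by finite automata on binary expansions prove nothing more. In particular, no reduction proves with such predicates that multiplication by repeated addition is commutative. For $k$-safety properties of this form, the existence of predicates is decidable, in polynomial time if the precondition is given by generators. We extend the characterization to $\forall^*\exists^*$ properties whose inputs are observed before the loops run. Among these are true properties that have a linear proof if and only if a given tensor has rank at most $r$ over $\mathbb Q$.

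## 1 Introduction

A hyperproperty compares several executions of a system. Automated provers exploit the freedom to interleave these executions: under a good interleaving, called a *reduction*, the copies may stay linearly related even though each computes a nonlinear function [8,16]. Beutner and Finkbeiner [3] turn the search for a reduction, and for a strategy that resolves existential trace quantifiers, into a finite game over a given set of predicates.

For example, consider the program

$$\mathsf{Mult}(a,b):\qquad \textbf{loop } a\ \{\,x\mathrel{+}=b\,\},$$

which starts from $x=0$ and repeats its body $a$ times. Distributivity, $\mathsf{Mult}(a+b,c)=\mathsf{Mult}(a,c)+\mathsf{Mult}(b,c)$, is a 3-safety property with a well-known linear proof [8]. Commutativity, $\mathsf{Mult}(a,b)=\mathsf{Mult}(b,a)$, looks simpler. We show that the verifier loses its game for every finite set of linear predicates.

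### 1.1 When Do Predicates Exist?

A lost game does not tell the user whether better predicates would help. The experiments in [3] start from predicates known to suffice. The negative examples in [3,16] concern particular reductions, such as the sequential or the lock-step one. Ruling out all reductions is harder, because a schedule may depend on the data and the copies may advance at unrelated speeds. For general programs the question is undecidable [16].

We show that for summation nests it has an algebraic answer. Read a nest as the product of its bounds, outermost first, and its increment. The game proves those equations that follow without ever exchanging two parameters in a product. To our knowledge, this is the first exact description, over all reductions and all sets of linear predicates, of what can be proved about a class of programs with outputs of unbounded polynomial degree.

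### 1.2 Contributions and Structure

We treat Presburger conditions on the inputs and homogeneous linear equations between the outputs. Traces are observed after reading their inputs and at termination (Section 3). Complete proofs of the sketched results are in the appendix.

**Contributions.** In this setting we prove the following.

- Every equation provable with linear or automatic predicates holds for noncommuting parameters. This covers arbitrary nesting and sequencing of summation loops (Section 4).
- For summation nests the converse holds. The existence of predicates for $k$-safety is therefore decidable (Section 5).
- The characterization extends to $\forall^*\exists^*$ properties of nests. There the existence of predicates is as hard as tensor rank over $\mathbb Q$, even for properties known to be true (Section 6).

## 2 Overview: Reductions and Witnesses as Algebra

### 2.1 Reductions as Noncommutative Identities

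Suppose that the two loops in the commutativity property have $t_1$ and $t_2$ additions left. Every state of an invariant must satisfy $x_1+t_1b=x_2+t_2a$. A linear invariant consists of finitely many pieces, each dense in an affine subspace. On a piece where $a$ and $b$ vary independently, the equation forces $t_1$ to be a function of $a$ and $b$. For typical inputs, the invariant thus admits boundedly many values of $t_1$. But a run passes through $a+1$ values.

Our general criterion replaces the parameters $a,b,c\in\mathbb N$ by noncommuting letters, so that $\mathsf{Mult}(a,b)$ becomes $AB$. In the following table, each product is one program copy.

| Equation | Linear proof? |
|---|---|
| $(A+B)C=AC+BC$ | yes |
| $AB=BA$ | no |
| $(A+B)(A+B)=AA+AB+BA+BB$ | yes |
| $(A+B)(A+B)=AA+2AB+BB$ | no |
| $(A+1)AA=AA(A+1)$ | yes |

In the last row, the first nest adds $a$ a total of $a^2+a$ times, and the second adds $a+1$ a total of $a^2$ times. Our reduction has $a$ rounds. In each, the first nest makes one addition alone, and then both make $a$ additions together. The difference $x_1-x_2$ rises to $a$ and falls back to $0$. The loop boundaries drift apart, but the drift is linear in the counters.

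### 2.2 Beyond $k$-Safety: Witnesses as Decompositions

Now let some universal nests compute a cubic form, and ask for existential nests whose outputs have the same sum. This property is trivially true, since a single assignment can be given the whole sum as its input. If the inputs are observed, however, the witness strategy must choose them before any loop runs. With linear predicates, it must then rewrite the form as a sum of products of affine forms, again without commuting anything. The number of doubly nested loops it needs is the rank of the coefficient tensor.

## 3 Preliminaries

**Loop Programs.** A *loop program* has read-only integer inputs and an accumulator $x$, and is generated by

$$P::=\ x\mathrel{+}=a\ \mid\ P;P\ \mid\ \textbf{loop } a\ \{P\}.$$

Here $a$ ranges over affine forms in the inputs with integer coefficients. A *(summation) nest* of depth $d\ge0$ has the form $\textbf{loop } n_1\{\cdots\textbf{loop } n_d\{x\mathrel{+}=a\}\cdots\}$.

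As a transition system, a program has one counter $t$ per loop. Its first step chooses arbitrary inputs, sets $x$ and the counters to $0$, and moves to the location *start* of the first statement. All later steps are deterministic:

- An *addition* executes $x\mathrel{+}=a$.
- An *entry* sets $t$ to the loop bound and moves to a separate location, the loop's *head*.
- A *test* at the head decrements $t$ and enters the body if $t>0$, and leaves the loop otherwise. The body returns to the head.

The final location *end* has a self-loop. A state is *regular* if the first step has been taken, all bounds are nonnegative, and the counter of each loop with bound $n$ satisfies $0\le t\le n$ at its head, $0\le t<n$ in its body, and $t=0$ elsewhere. Steps preserve regularity. Apart from the value of $x$, every regular state is reachable.

**Specifications.** Let $\pi_i$ range over the traces of a program $P_i$, observed at *start* and *end*. An *equational specification* is an OHyperLTL formula [3]

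$$\forall\pi_1\cdots\forall\pi_l\,\exists\pi_{l+1}\cdots\exists\pi_k.\ \ \mathit{pre}\rightarrow(\mathit{con}\wedge\bigcirc\mathit{post}),\qquad 1\le l\le k.$$

We write $p\in\mathbb Z^s$ for the inputs of all copies, $p_\forall$ for those of the universal copies, and $\mathit{start}(p)$ for the joint state after they have been read. We require that:

- $\mathit{pre}(p_\forall)$ and $\mathit{con}(p)$ are Presburger formulas that together make all bounds nonnegative;
- $\mathit{post}$ is a conjunction of equations $\sum_i c_ix_i=0$ with $c_i\in\mathbb Z$.

The *$k$-safety* case is $l=k$ and $\mathit{con}=\top$.

**The Game.** We recall the game $\mathcal G^{\forall\exists}$ of [3], which specializes to $\mathcal G^{\forall}$ for $l=k$. It uses finitely many predicates, which must express the initial conditions, the observation points, and the edges of a safety automaton for the body. We use the automaton with states $q_0,q_1,\mathit{ok},\mathit{bad}$, which moves from $q_0$ to $q_1$ on $\mathit{pre}\wedge\mathit{con}$ and then checks $\mathit{post}$.

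A position $(\hat s,q,b)$ consists of an abstract state, an automaton state, and a bit for each copy, initially set. A copy is *blocked* if its bit is set and it is at an observation point. If all copies are blocked, the automaton reads $\hat s$ and the bits are cleared.

Otherwise the verifier chooses a nonempty set $M$ of unblocked copies and a *valid* set $A$ of abstract states. Validity means that, from every concrete state in $\hat s$, every step of the universal copies in $M$ can be answered by a step of the existential copies in $M$ so that the result lies in $A$. The refuter picks a member of $A$, and the bits in $M$ are set. The verifier wins by avoiding $\mathit{bad}$.

**Predicates.** A predicate is *linear* if it is Presburger definable. Every such set is effectively a finite union of *linear sets* $\{p_0+\sum_j u_jp_j\mid u\in\mathbb N^m\}$ [9]. A predicate is *automatic* if, in each orthant, a finite automaton recognizes it from the binary expansions of the absolute values, read in parallel. Automatic sets include the Presburger sets and the graphs of bitwise operations, and are closed under first-order definitions [4].

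A specification has a *linear proof* (an *automatic proof*) if the verifier wins for some finite set of linear (automatic) predicates.

**Certificates.** The following notion adapts the composition-invariant pairs of [16]. A *certificate* is a set $I$ of regular joint states such that:

- **(C1)** Every $p_\forall\models\mathit{pre}$ extends to some $p\models\mathit{con}$ with $\mathit{start}(p)\in I$.
- **(C2)** If a state of $I$ has unfinished copies, some nonempty set of them can take a joint step that stays in $I$.
- **(C3)** Every state of $I$ in which all copies are finished satisfies $\mathit{post}$.

**Lemma 1.** *An automatic proof yields an automatic certificate. A Presburger certificate yields a linear proof.*

A subset of an affine space over $\mathbb Q$ is *dense* if every polynomial that vanishes on it vanishes on the space. A nonempty set is *flat* if it is dense in its affine hull. Linear sets are flat.

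**Lemma 2.** *Every automatic set is a finite union of flat sets.*

## 4 An Obstruction to All Reductions

Let $H\subseteq\mathbb Q^s$ be an affine subspace of inputs, parametrized by an affine bijection $u\mapsto p(u)$ from $\mathbb Q^m$. Let $\mathbb Q\langle U\rangle$ be the ring of polynomials in noncommuting letters $U_1,\dots,U_m$. For an affine form with $a(p(u))=a_0+\sum_j a_ju_j$, put $\hat a=a_0+\sum_j a_jU_j$. We abbreviate $a(p(u))$ to $a(u)$. The *free value* of a program is given by

$$\widehat{x\mathrel{+}=a}=\hat a,\qquad \widehat{P;Q}=\hat P+\hat Q,\qquad \widehat{\textbf{loop } n\ \{P\}}=\hat n\,\hat P .$$

If the bounds are nonnegative, evaluating $\hat P$ at $u$ gives the output of $P$.

We say that $\mathit{post}$ *holds freely on $H$* if $\sum_i c_i\hat P_i=0$ in $\mathbb Q\langle U\rangle$ for each of its equations. Affine substitutions are ring homomorphisms. So a free identity on $H$ persists under every affine parametrization into $H$, and it can be tested with any affine parametrization onto $H$.

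**Theorem 1.** *Let $I$ be an automatic certificate for an equational specification over loop programs. Let $H$ be an affine subspace in which $\{p\in H\mid \mathit{start}(p)\in I\}$ is dense. Then $\mathit{post}$ holds freely on $H$.*

*Proof sketch.* Attach to each state a polynomial $Z\in\mathbb Q\langle U\rangle$, the weighted sum of the accumulators and the free values of the remaining code. For a word $w$, let $f_w$ arise from $Z$ by keeping the monomials that end in $w$, deleting that suffix, and evaluating at $u$. One step changes $f_w$ by one of finitely many constants.

An induction on $w$ shows that $f_w$ is constant on every flat piece of $I$ whose inputs span $H$. At the start states, this is possible only if $\sum_i c_i\hat P_i=0$. ∎

For instance, interchanging the loops in $\textbf{loop } a\{\textbf{loop } b\{x\mathrel{+}=1\}\}$ has no automatic proof for $a,b\in\mathbb N$. Adding further loop programs to both sides of the equation does not help, since their free values cancel.

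## 5 Reductions from Free Identities

For nests, the obstruction of Theorem 1 is the only one.

**Lemma 3.** *Let $P_1,\dots,P_k$ be nests, and let $L$ be a linear set of inputs on which all bounds are nonnegative. If $\mathit{post}$ holds freely on the affine hull of $L$, one can construct a Presburger set $I_L$ of regular states that satisfies (C2) and (C3) and contains $\mathit{start}(p)$ for all $p\in L$.*

*Proof sketch.* Expand the number of additions of each nest by a noncommutative Horner scheme. This gives one auxiliary program, the *conductor*, that tells the nests when to add. The free identity makes the weighted sum of the accumulators linear in the conductor's counters.

The counters of a nest form a mixed-radix numeral whose radices are the loop bounds. Comparing this numeral with the conductor's position needs only bounded carries, so the comparison is Presburger definable. Finally, we quantify the conductor's state away. ∎

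**Theorem 2.** *Consider an equational $k$-safety specification over nests, and write $\mathit{pre}$ as a finite union of linear sets. The following are equivalent.*

1. *The specification has a linear proof.*
2. *It has an automatic proof.*
3. *On the affine hull of each of these linear sets, $\mathit{post}$ holds freely.*

*Proof.* Linear predicates are automatic, so 1 implies 2. Lemma 1 and Theorem 1 show that 2 implies 3, because linear sets are flat. Given 3, the union of the sets $I_L$ is a Presburger certificate, and Lemma 1 gives 1. ∎

**Corollary 1.** *It is decidable whether an equational $k$-safety specification over nests has a linear proof, and if it has one, suitable predicates can be computed. The decision takes polynomial time if $\mathit{pre}$ is given by the generators of its linear sets.*

The next two remarks show why the theorem is stated for nests.

*Remark 1 (Sequencing).* The program $\textbf{loop } a\{x\mathrel{+}=b\};\ \textbf{loop } c\{x\mathrel{+}=d\}$ has the same free value as the program that runs these loops in the opposite order. Their equivalence on $\mathbb N^4$ has no automatic proof (Appendix C).

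*Remark 2 (Increments that read the counter).* Let $\mathsf{Tri}(n)$ add $0,1,\dots,n-1$ in turn. The equation

$$\mathsf{Tri}(a+b)=\mathsf{Tri}(a)+\mathsf{Tri}(b)+\mathsf{Mult}(b,a)$$

has a linear proof. Align the first $a$ iterations on the left with $\mathsf{Tri}(a)$, and the rest with the other two loops. The same works with $a$ and $b$ exchanged. Running the two reductions in succession proves the difference of the two equations on eight copies. That difference is commutativity with three cancelling pairs of triangular loops added. So once such loops are admitted, provability no longer depends only on a sum of values assigned to the copies.

## 6 Provability Beyond $k$-Safety

### 6.1 Witness Strategies as Affine Subspaces

**Theorem 3.** *For an equational specification over nests, the following are equivalent.*

1. *The specification has a linear proof.*
2. *It has an automatic proof.*
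3. *There are finitely many affine subspaces on which $\mathit{post}$ holds freely, such that every $p_\forall\models\mathit{pre}$ extends to an integer point $p\models\mathit{con}$ in one of them.*

*Proof.* Again 1 implies 2. Given 2, take an automatic certificate $I$ and split $\{p\mid\mathit{start}(p)\in I\}$ into flat sets by Lemma 2. Their affine hulls satisfy 3 by Theorem 1 and (C1).

Given 3, the integer points of these subspaces that satisfy $\mathit{pre}\wedge\mathit{con}$ form finitely many linear sets $L$, each inside one subspace. The union of the sets $I_L$ is a Presburger certificate. ∎

### 6.2 Tensor Rank

The *rank* of $T\in\mathbb Z^{n\times n\times n}$ over $\mathbb Q$ is the least number of tensors $a\otimes b\otimes c$, with $a,b,c\in\mathbb Q^n$, that sum to $T$. For $r\ge0$, define a specification $\varphi_{T,r}$ as follows.

- For each pair $\alpha,\beta\le n$ there is a universal nest $\textbf{loop } y_\alpha\{\textbf{loop } y_\beta\{x\mathrel{+}=\sum_\gamma T_{\alpha\beta\gamma}y_\gamma\}\}$. The formula $\mathit{pre}$ says that all of them read the same $y\in\mathbb N^n$.
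- There are $r$ existential nests of depth two, $n$ of depth one, and one of depth zero. Each of their bounds and increments is a separate input, and $\mathit{con}$ says that the bounds are nonnegative.
- The formula $\mathit{post}$ says that the universal outputs and the existential outputs have the same sum.

**Theorem 4.** *The specification $\varphi_{T,r}$ is true for all $T$ and $r$. It has a linear proof if and only if $T$ has rank at most $r$ over $\mathbb Q$.*

*Proof sketch.* One of the subspaces in Theorem 3 projects onto the space of all $y$. The cubic part of its free identity is a decomposition of $T$. Conversely, a decomposition gives a free identity on each residue class of $y$, and the shallower nests absorb the terms of lower degree. ∎

*Example 1.* The tensor of $2\times2$ matrix multiplication has rank seven [18,20]. So the verifier can win with seven existential nests of depth two. With six, it loses for every set of linear or automatic predicates.

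The existential theory of the field $\mathbb Q$ reduces in polynomial time to deciding whether a tensor has rank at most $r$ over $\mathbb Q$ [15, Theorem 1.1; 17]. By scaling and padding, we may take the tensor in $\mathbb Z^{n\times n\times n}$, and we may assume $r\le n^2$. This gives the following contrast to Corollary 1.

**Corollary 2.** *The existential theory of $\mathbb Q$ reduces in polynomial time to deciding whether a true equational specification over nests of depth at most two has a linear proof.*

**Clairvoyance vs. Rank.** Beutner and Finkbeiner note that a reduction can give the witness strategy a view of the future. Theorem 4 shows how much this can be worth. Observe only *end*, and use the body $\mathit{pre}\to(\mathit{con}\wedge\mathit{post})$. This expresses the same property, but now the verifier can finish the universal copies first. It then passes their sum to the nest of depth zero and sets all other existential inputs to $0$. This is a linear proof even for $r=0$.

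## 7 Related Work

**$k$-Safety Verification.** Shemer et al. [16] decide whether a reduction and an invariant exist over fixed predicates, and show that the problem is undecidable over linear arithmetic. Farzan and Vandikas [8] search for a reduction and a proof together. Their progress theorem assumes that a proof exists, and their distributivity example is a special case of Lemma 3. Cheng and Farzan [5] construct products for many arithmetic identities of recursive programs. Theorem 2 determines, for nests, when a linear proof exists to be found.

**$\forall^*\exists^*$-Verification.** The game we analyze is due to Beutner and Finkbeiner [3]. Itzhaky et al. [11] encode the search for an alignment, a witness and an invariant as Horn clauses. Their completeness result concerns the game semantics under finite branching and does not say when a solution is linear.

**Relational Logics.** Alignment completeness [13] turns a given annotated alignment into a deductive proof, whereas we ask whether the annotation exists. Logics such as that of D'Osualdo et al. [7] introduce auxiliary programs and combine several alignments. Our lower bound concerns a single game and makes no claim about these logics.

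**Algebraic Methods.** For nests of depth one, the free value is an analogue of the invariant $\sum a_i\otimes b_i$ behind Dehn's theorem on dissections of rectangles [6]. Our quotient operations are standard for noncommutative series [2], and our identity test is known [14,19]. Zariski closures are an established tool for program invariants [10]. Leroux [12] studies affine hulls of automatic sets, and we claim no novelty for Lemma 2. Beame and Liew [1] give short resolution proofs of commutativity for multiplier circuits of each fixed width, which is a different proof model.

## 8 Conclusion

For equational specifications over summation nests, the game with linear predicates proves exactly what holds for noncommuting parameters. This makes the existence of predicates decidable for $k$-safety and ties it to tensor rank beyond $k$-safety. Exact criteria remain open for inequalities, for programs with sequencing, and for witnesses that may delay the choice of their inputs.

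## A Proofs for Section 3

**Proof of Lemma 1.** Suppose the verifier wins with automatic predicates. For a regular state $\sigma$, let $\alpha(\sigma)$ be its abstraction, and let $b(\sigma)$ mark the copies that are not at *start*. Let $I$ consist of the regular $\sigma$ for which the verifier wins from $(\alpha(\sigma),q_1,b(\sigma))$. This set is automatic.

At such a position, the blocked copies are exactly the finished ones. If all are finished, the automaton moves, which gives (C3). Otherwise, take a winning move $(M,A)$. The $M$-successor $\sigma'$ of $\sigma$ is unique, so validity gives $\alpha(\sigma')\in A$. No copy returns to *start*, so the new bits are $b(\sigma')$. Hence $\sigma'\in I$, which gives (C2).

For (C1), follow a winning strategy from the initial state. Let the universal copies read $p_\forall$, and obtain the existential inputs from validity. Each copy moves once and is then blocked, so we reach some $\mathit{start}(p)$. The automaton step avoids $\mathit{bad}$. Hence $p\models\mathit{con}$ and $\mathit{start}(p)\in I$.

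Conversely, let $I$ be a Presburger certificate. Let $I_M$ be the set of regular states in which the copies in $M$ are unfinished and whose $M$-successor lies in $I$. In addition to the required predicates, use $\mathit{pre}$, $\mathit{con}$, $I$, all $I_M$, the locations, and for each copy the predicate that its accumulator and counters are $0$.

The verifier first schedules the universal copies and allows all abstract successors. It then schedules the existential copies, if there are any, and allows the abstract successors that satisfy $\mathit{pre}\to(\mathit{con}\wedge I)$. This is valid by (C1). If $l=k$, that implication already holds by (C1).

The automaton now enters $\mathit{ok}$, or enters $q_1$ with an abstract state inside $I$. In the latter case, as long as some copy is unfinished, (C2) puts the abstract state inside some $I_M$. The verifier schedules $M$ and allows all abstract successors, which lie inside $I$. If all copies finish, (C3) sends the automaton to $\mathit{ok}$. ∎

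**Proof of Lemma 2.** It suffices to treat subsets of $\mathbb N^n$. For a word $w$ over $\{0,1\}^n$, read least significant digit first, put $g(w)=(2^{|w|},\mathrm{val}(w))$. Then $g(ww')=g(w)g(w')$ for the product
$$(\lambda,a)(\mu,b)=(\lambda\mu,\ a+\lambda b).$$
Affine images of flat sets are flat. So it suffices to show that $g(R)$ is a finite union of flat sets for every regular language $R$. We use induction on regular expressions. Finite languages and unions are immediate.

*Concatenation.* We show that the product of flat sets $X,Y$ with nonzero first coordinates is flat. The hull of $X$ has the form $\{(\lambda,a_0+\lambda a_1+e)\mid\lambda\in\Lambda,\ e\in V\}$, where $V$ is a vector space and $\Lambda$ is $\mathbb Q$ or a nonzero singleton. Describe the hull of $Y$ likewise by $b_0,b_1,\Lambda',V'$. Multiplication is polynomial, so the same polynomials vanish on $XY$ as on

$$\{(\lambda\mu,\ a_0+\lambda(a_1+b_0)+\lambda\mu b_1+e)\mid \lambda\in\Lambda\setminus\{0\},\ \mu\in\Lambda',\ e\in V+V'\}.$$

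The pairs $(\lambda,\lambda\mu)$ are dense in a point, a line or the plane. The displayed set is therefore an affine image of a flat set, and $XY$ is flat.

*Star.* For any word $w$, the set $g(w^*)$ is a point or an infinite subset of a line, and so is flat. Among the flat subsets of $g(R^*)$ that contain $g(\varepsilon)$, choose $X$ with a hull of maximal dimension. For $w\in R^*$, the set $Xg(w^*)$ is another such subset, and it contains both $X$ and $g(w)$. Hence $g(w)$ lies in the hull of $X$. So $g(R^*)$ is flat. ∎

## B Proofs for Section 4

Write $\langle F,w\rangle$ for the coefficient of a word $w$ in $F\in\mathbb Q\langle U\rangle$. The right and left quotients are

$$F/w=\sum_v\langle F,vw\rangle\,v,\qquad v\backslash F=\sum_w\langle F,vw\rangle\,w .$$

**Proof of Theorem 1.** Fix an equation $\sum_i c_ix_i=0$ of $\mathit{post}$, and put $F=\sum_i c_i\hat P_i$. Let $J$ be the automatic set of states of $I$ with inputs in $H$. We describe these inputs by $u\in\mathbb Q^m$. Programs terminate and keep their inputs. So by (C2), every state of $J$ has a path within $J$ to a state where all copies are finished.

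*Step 1: a potential.* For each program, assign polynomials $C_\lambda$ to its locations:

- $C_{\mathit{end}}=0$.
- If $\lambda$ is the location of an addition or a loop $S$, and $\lambda'$ is reached when $S$ is complete, then $C_\lambda=\hat S+C_{\lambda'}$.
- If $\lambda$ is a head with exit location $\lambda'$, then $C_\lambda=C_{\lambda'}$.

For a joint state $\sigma$ with locations $\lambda_i$, let

$$Z(\sigma)=\sum_i c_i\Big(x_i+C_{\lambda_i}+\sum_{\text{loops of }P_i}t\,\hat B\Big),$$

where $t$ and $B$ are the counter and the body of the loop. For fixed locations, $Z$ is affine in the counters and accumulators and does not depend on $u$. At $\mathit{start}(p)$ it equals $F$. At the finished states of $J$ it equals $0$, by (C3).

A test leaves $Z$ unchanged. An addition in copy $i$ changes it by $c_i(a(u)-\hat a)$, and an entry changes it by $c_i(n(u)-\hat n)\hat B$. Every joint step therefore changes $Z$ by

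$$\sum_j(u_j-U_j)D_j,$$

where the tuple of polynomials $(D_1,\dots,D_m)$ comes from a fixed finite set.

*Step 2: its quotients.* Put $z_w(\sigma)=\langle Z(\sigma),w\rangle$ and $f_w(\sigma)=(Z(\sigma)/w)(u)$. Sorting the monomials of $Z/w$ by their last letter gives

$$f_w=z_w+\sum_j u_j\,f_{U_jw}.\tag{1}$$

We have $(U_jD_j)/w=\langle U_jD_j,w\rangle+U_j(D_j/w)$. Hence a step changes $f_w$ by

$$\Delta f_w=-\sum_j\langle U_jD_j,w\rangle .$$

For each $w$, this takes finitely many values, independent of $u$. For the empty word it is $0$, so $f_\varepsilon=0$ throughout $J$.

*Step 3: the induction.* By Lemma 2, $J$ is a finite union of flat *pieces*, each with fixed locations. Call a piece *wide* if its affine hull projects onto the whole $u$-space. The inputs of the other pieces lie in finitely many hyperplanes.

**Claim.** *For every word $w$, the function $f_w$ is constant on the hull of every wide piece.*

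On each hull, $f_w$ is a polynomial function. So the claim holds for $w=\varepsilon$ by density. We assume it for $w$ and prove it for all $U_jw$.

Let $E$ be the hull of a wide piece, and take a direction of $E$ whose $u$-component is zero. Translating by it changes $Z$ by a fixed polynomial $Y$. Since $f_w$ is constant on $E$ and $E$ projects onto $\mathbb Q^m$, we have $(Y/w)(u)=0$ for all $u$. Setting $u=0$ gives $\langle Y,w\rangle=0$. Thus $z_w$ agrees on $E$ with an affine function $\ell_E(u)$ of the inputs alone. Let $\ell_{E,j}$ be its coefficient of $u_j$.

By (1), a step between wide pieces with hulls $E$ and $E'$ satisfies

$$\ell_{E'}(u)-\ell_E(u)=\Delta f_w-\sum_j u_j\,\Delta f_{U_jw}.\tag{2}$$

By Step 2, only finitely many linear equations in $u$ can arise as (2). Call $u$ *generic* if it satisfies none of the nontrivial ones and occurs only in wide pieces. The other inputs lie in finitely many hyperplanes.

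For generic $u$, equation (2) must hold coefficient by coefficient. So $f_{U_jw}+\ell_{E,j}$ is preserved along every path in $J$, whichever pieces we choose for its states. At the end of the path both summands are $0$, because $Z$ vanishes on the hull of a finished piece. Therefore

$$f_{U_jw}=-\ell_{E,j}$$

at every point with generic input in a piece with hull $E$. A dense subset of an affine space stays dense when finitely many proper affine subspaces are removed. So the equality holds on all of $E$, which proves the claim.

*Step 4: the start states.* Suppose that $F$ is not constant, and let $U_jw$ be a longest word occurring in it. Then $(F/w)(u)$ is a nonconstant affine function of $u$. It equals $f_w(\mathit{start}(p(u)))$, so by the claim it takes finitely many values on the start states in wide pieces. The inputs of all start states in $J$ then lie in finitely many hyperplanes, contradicting density. So $F$ is constant, and $f_\varepsilon=0$ gives $F=0$. ∎

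## C Proofs for Section 5

**Proof of Lemma 3.** Write $L=\{p(u)\mid u\in\mathbb N^m\}$, and form free values with this parametrization. Then $\hat P_i=N_i\hat a_i$, where $a_i$ is the increment and $N_i$ is the ordered product of the bounds. The bounds are nonnegative on $\mathbb N^m$, so their coefficients and those of $N_i$ lie in $\mathbb N$.

*Step 1: the conductor.* For words $v$ no longer than the maximal depth, define

$$K_v=\ \mathsf{tick}_1^{\langle N_1,v\rangle};\dots;\mathsf{tick}_k^{\langle N_k,v\rangle};\ \textbf{loop } u_1\{K_{vU_1}\};\dots;\textbf{loop } u_m\{K_{vU_m}\}.$$

Exponents denote repetition, the loops are omitted for words of maximal length, and an empty block does nothing. We have

$$v\backslash N_i=\langle N_i,v\rangle+\sum_jU_j\,\big((vU_j)\backslash N_i\big).$$

By induction, $K_v$ executes $\mathsf{tick}_i$ exactly $(v\backslash N_i)(u)$ times.

The conductor is $K_\varepsilon$. Let $\kappa$ consist of a location and counter values for it, regular in the sense of Section 3. The number of times it has yet to execute $\mathsf{tick}_i$ is

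$$R_i(u,\kappa)=\gamma_i+\sum_{v\ne\varepsilon}\theta_v\cdot(v\backslash N_i)(u).\tag{3}$$

Here $\gamma_i$ depends only on the location. For $v$ ending in $U_j$, the number $\theta_v$ is $u_j$ if the loop around $K_v$ is still to be entered in a block now being executed. Otherwise it is the counter of that loop. Thus $\theta_v$ is a Presburger function with $0\le\theta_v\le u_j$.

*Step 2: for each equation of $\mathit{post}$, the function $W(u,\kappa)=\sum_i c_i\,a_i(u)R_i(u,\kappa)$ is Presburger definable.* Since $\hat a_i$ has degree at most one, $v\backslash(N_i\hat a_i)$ and $(v\backslash N_i)\hat a_i$ differ by a constant. By assumption $\sum_i c_iN_i\hat a_i=0$. Hence $\sum_i c_i(v\backslash N_i)\hat a_i$ is an integer constant $e_v$, and (3) gives

$$W=\sum_i c_i\gamma_i\,a_i(u)+\sum_{v\neq\varepsilon} e_v\theta_v.$$

*Step 3: the relation "nest $i$ has exactly $R_i(u,\kappa)$ additions left" is Presburger definable on regular states.* We drop the index $i$ and let the bounds be $n_1,\dots,n_d$. If $d=0$, both numbers depend only on the locations. If some $n_h(u)=0$, both are $0$, since regular control states are reachable and the complete runs contain no such addition or tick. So assume that all $n_h(u)\ge1$.

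Put $S_h=\hat n_{h+1}\cdots\hat n_d$, so that $S_0=N$ and $S_d=1$. Then

$$U_j\backslash S_{h-1}=\langle\hat n_h,U_j\rangle\,S_h+\langle\hat n_h,\varepsilon\rangle\,(U_j\backslash S_h),\qquad U_j\backslash S_d=0.\tag{4}$$

By induction, if $v$ ends in $U_j$, then $v\backslash N$ is a fixed $\mathbb N$-linear combination of those $S_h$, $h\ge1$, for which $U_j$ occurs in $\hat n_h$. For these $h$ we have $\theta_v\le u_j\le n_h(u)$.

The number of additions left in the nest is $\sum_h t_hS_h(u)$, plus $n_h(u)S_h(u)$ if it is about to enter loop $h$, and plus $1$ if it is about to add. Subtracting (3), we can write the difference of the two numbers as

$$\sum_{h=1}^d\delta_hS_h(u)\qquad\text{with }|\delta_h|\le C\,n_h(u).$$

Here the $\delta_h$ are Presburger functions and $C$ is a constant. The terms $\gamma$ and $1$ are absorbed in $\delta_d$.

This sum vanishes if and only if there are integer carries $y_0,\dots,y_d$ with

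$$y_0=y_d=0,\qquad \delta_h+y_h=y_{h-1}\,n_h(u)\quad(1\le h\le d).\tag{5}$$

Indeed, starting from $y_0=0$, the recurrence determines integers $y_h$ and yields $y_d=-\sum_h\delta_hS_h(u)$. Moreover, (5) implies $|y_{h-1}|\le C+|y_h|$, so every carry is at most $dC$ in absolute value. Enumerating the carries turns (5) into a finite disjunction of Presburger conditions.

*Step 4: the invariant.* Let $I_L$ consist of the regular joint states for which there are $u\in\mathbb N^m$ and a regular $\kappa$ such that:

- the inputs are $p(u)$;
- each nest $i$ has $R_i(u,\kappa)$ additions left;
- $\sum_i c_ix_i+W(u,\kappa)=0$ for each equation of $\mathit{post}$.

By Steps 2 and 3, $I_L$ is Presburger definable. It contains $\mathit{start}(p(u))$, since $W=\sum_i c_i\hat P_i(u)=0$ at the conductor's start. If all nests are finished, then all $R_i$ and $W$ vanish, which gives (C3).

For (C2), advance $\kappa$ until the conductor is about to tick or has ended. This changes no $R_i$.

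If the next instruction is $\mathsf{tick}_i$, nest $i$ has an addition left, and we schedule it alone. If its step is an addition, we move $\kappa$ past the tick. Then $x_i$ grows by $a_i(u)$ and $R_i$ drops by one, so all conditions persist. For any other step we keep $\kappa$.

If the conductor has ended, no additions remain, and we schedule any unfinished nest. ∎

**Proof of Corollary 1.** Compute linear sets for $\mathit{pre}$ [9] and test condition 3 of Theorem 2. The constructions in Lemmas 1 and 3 are effective.

For the time bound, fix a linear set and an equation. Recurrence (4) also applies to the suffix products of $\hat P_i$, with the increment as last factor. It describes the left quotient by $U_j$ on formal combinations of these $\sum_i(d_i+2)$ products, where $d_i$ is the depth of $P_i$. This gives integer matrices $M_j$ and vectors $\eta,\zeta$ of polynomial size with

$$\Big\langle\sum_i c_i\hat P_i,\ U_{j_1}\cdots U_{j_r}\Big\rangle=\eta\,M_{j_1}\cdots M_{j_r}\,\zeta .$$

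Whether all these numbers vanish is the zeroness problem for weighted automata over $\mathbb Q$, which is decidable in polynomial time [19]. ∎

**Proof of Remark 1.** Suppose that there is an automatic certificate, and use the letters $A,B,C,D$ for $a,b,c,d$. For the equation $x_1-x_2=0$, the function $f_B$ of Appendix B is the number of additions of $b$ left in the first program minus that in the second. The function $f_D$ is the same difference for $d$. By the claim in Appendix B, both are bounded on the certificate for inputs outside finitely many hyperplanes.

Choose such an input with $a$ and $c$ larger than the bound, and follow a path in the certificate from its start state. Consider the first moment at which one program has made all additions of its first loop. Neither has yet made an addition in its second loop. So $|f_B|=a$ or $|f_D|=c$, a contradiction. ∎

## D Proofs for Section 6

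**Proof of Theorem 4.** For truth, let the nest of depth zero read the sum of the universal outputs, and set all other existential inputs to $0$.

Suppose that there is a linear proof. Take the subspaces of Theorem 3, and intersect them with the subspace on which all universal copies read the same $y$. Their projections to $y$ cover $\mathbb N^n$, so one of them, $H$, projects onto $\mathbb Q^n$.

Choose an affine right inverse $\mathbb Q^n\to H$ of this projection as the parametrization. Then $\hat y_\alpha=U_\alpha$. Only nests of depth two contribute to the cubic part of the free identity, which reads

$$\sum_{\alpha,\beta,\gamma}T_{\alpha\beta\gamma}U_\alpha U_\beta U_\gamma=\sum_{\rho=1}^r(a_\rho\cdot U)(b_\rho\cdot U)(c_\rho\cdot U)$$

for some $a_\rho,b_\rho,c_\rho\in\mathbb Q^n$. Comparing coefficients gives $T=\sum_\rho a_\rho\otimes b_\rho\otimes c_\rho$.

Conversely, suppose that $T$ has rank at most $r$. Clearing denominators gives an integer $K\ge1$ and integer vectors with $K^3T=\sum_{\rho\le r}a_\rho\otimes b_\rho\otimes c_\rho$. For each $y^0\in\{0,\dots,K-1\}^n$ and each choice of signs $\epsilon_\rho,\epsilon'_\rho\in\{\pm1\}$, we define an affine subspace parametrized by $u\in\mathbb Q^n$.

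Put $y=y^0+Ku$. Give the $\rho$-th existential nest of depth two the bounds $\epsilon_\rho(a_\rho\cdot u)$ and $\epsilon'_\rho(b_\rho\cdot u)$ and the increment $\epsilon_\rho\epsilon'_\rho(c_\rho\cdot u)$. Subtract the free values of these nests from the sum of the universal ones. The cubic terms cancel, so the remainder has the form

$$g_0+\sum_{j=1}^nU_j\,g_j,$$

where $g_0\in\mathbb Z$ and each $g_j$ has integer coefficients and degree at most one. Give the $j$-th nest of depth one the bound $u_j$ and the increment $g_j(u)$, and give the nest of depth zero the increment $g_0$. Then $\mathit{post}$ holds freely on this subspace.

Every $y\in\mathbb N^n$ equals $y^0+Ku$ for some $y^0$ and some $u\in\mathbb N^n$. All inputs are then integers, and a suitable choice of signs makes all bounds nonnegative. So these finitely many subspaces satisfy condition 3 of Theorem 3, and $\varphi_{T,r}$ has a linear proof. ∎
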